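# Learning Linearly $Q^\pi$-Realizable MDPs in $H+1$ Rounds, with Leading-Order Sample Complexity Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning (RL) when every policy has an action-value function that is linear in $d$ known features. Existing algorithms need a high power of $d$ in episodes, and the number of times they adapt to their data grows with $d$. For horizon $H$ and $A$ actions, we give an algorithm that finds an $\varepsilon$-optimal policy using $H+1$ rounds of data collection and $\widetilde O(dH^5/\varepsilon^2+\mathrm{poly}(d,H,A)/\varepsilon)$ episodes. It runs in polynomial time, given $\widetilde O(dH^2)$ calls to the cost-sensitive classification oracle of Mhammedi (2024). In the worst case, the number of rounds is optimal up to a constant among algorithms with polynomial sample complexity. The leading term is optimal in $d$ and $\varepsilon$ up to logarithms. Transitions may be stochastic, and no simulator or reachability assumption is used.

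## 1 Introduction

Linear $Q^\pi$-realizability constrains values and leaves the dynamics largely free. Weisz, György and Szepesvári (2023) showed that it suffices for sample-efficient online learning. Mhammedi (2024) made the learner efficient relative to a cost-sensitive classification (CSC) oracle. Both algorithms must discover which states to ignore, and both collect new data after each discovery. We show that these discoveries can be made from data already collected, at a cost that is lower order in $\varepsilon$.

**Contributions.** Under the same assumption and with the same oracle, we improve the episode and oracle bounds of Mhammedi's main theorem, and we reduce adaptivity to the optimal order.

| | Episodes | Rounds | Computation |
|---|---|---|---|
| Weisz et al. (2023) | $\widetilde O(d^7H^{11}/\varepsilon^2)$ steps | grows with $d$ | inefficient |
| Mhammedi (2024) | at least $A^8d^{70}H^{80}/\varepsilon^{24}$, as tuned | $\widetilde O(dH^3)$ | $\widetilde O(d^2H^6)$ CSC calls |
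| This paper | $\widetilde O(dH^5/\varepsilon^2+\mathrm{poly}(d,H,A)/\varepsilon)$ | $H+1$ | $\widetilde O(dH^2)$ CSC calls |

**Related works.** Under the same realizability assumption, Ke, Zhang and Wang (2026) give an oracle-free algorithm for deterministic transitions. Tkachuk, Weisz and Szepesvári (2024) and Zheng (2026) study offline learning, where coverage is assumed. Our final regression adapts Zheng's witness-policy argument.

Limited adaptivity has been studied in the smaller class of linear MDPs. Huang et al. (2022) prove a $\widetilde\Omega(H)$ lower bound on deployments. Qiao and Wang (2022) use $H$ deployments and $\widetilde O(d^2H^5/\varepsilon^2)$ episodes to handle all rewards at once, assuming that every feature direction is reachable. Zhang et al. (2025) remove that assumption at a larger polynomial cost. These algorithms rely on linear transitions to evaluate exploration policies offline, which our assumption does not provide.

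**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 specifies the algorithm, Section 5 outlines the analysis, and Section 6 lists limitations. Full proofs are in the appendices.

## 2 Setup and Preliminaries

### 2.1 Online Reinforcement Learning in Rounds

The MDP has disjoint layers $\mathcal X_1,\dots,\mathcal X_H$, actions $\{1,\dots,A\}$, rewards in $[0,1]$ and an arbitrary initial distribution. We take $d,A\ge2$. Let $J(\pi)$ be the expected total reward of $\pi$, and let $\pi^\star$ be a deterministic optimal policy. All functions are measurable.

**Assumption 2.1.** The learner knows $B\ge1$ and features $\phi(x,a)\in\mathbb R^d$ of norm at most 1. For every randomized Markov policy $\pi$ and layer $h$, we have $Q_h^\pi(x,a)=\phi(x,a)^\top\theta_h^\pi$ for some $\theta^\pi_h$ of norm at most $B$.

Mhammedi takes $B=H$. In a *round*, the learner commits to a possibly random list of deterministic Markov policies, runs one episode with each, and only then sees the results. Running time counts real arithmetic operations and standard matrix decompositions.

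### 2.2 Relevant States

Write $\psi(x,a)=\phi(x,a)-\phi(x,1)$, $\Theta_h=\{\theta_h^\pi\}_\pi$ and $S_h=\operatorname{span}\Theta_h$. Define the unknown set
$$\mathcal R_h=\{x\in\mathcal X_h:\ \psi(x,a)^\top\theta\neq0\text{ for some action }a\text{ and some }\theta\in S_h\}.$$
These are the states of positive range. A function on $\mathcal X_h$ is *relevant* if it is bounded and vanishes outside $\mathcal R_h$. The next lemma is a limiting form of the admissibility lemma of Weisz et al.

**Lemma 2.2.** Let $f$ be relevant on $\mathcal X_j$, let $k<j$, and let $\pi$ be a Markov policy. There is $\theta\in S_k$ such that, for all $x\in\mathcal X_k$ and all $a$,
$$\mathbb E^\pi[f(x_j)\mid x_k=x,a_k=a]-\mathbb E^\pi[f(x_j)\mid x_k=x,a_k=1]=\psi(x,a)^\top\theta .$$

### 2.3 Benchmark Policies and Computational Oracle

A *greedy* policy plays $\arg\max_a\phi(x,a)^\top\theta$, with ties going to the smallest index. Thus $\theta=0$ always plays action 1. A policy in Mhammedi's class $\Pi_{\rm Bench}$ follows one greedy policy where
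$$\max_{a,a',\,i\le\tilde d}\ (\phi(x,a)-\phi(x,a'))^\top\theta_i\ge\gamma',$$
and another elsewhere. The vectors $\theta_i$ and the threshold $\gamma'>0$ are parameters, and $d\le\tilde d=\widetilde O(d)$. Given costs $c^i$ and pairs $(x^i,a^i)$ from one layer, the CSC oracle minimizes $\sum_ic^i\,\mathbb 1\{\pi(x^i)=a^i\}$ over $\Pi_{\rm Bench}$.

## 3 Main Result: Guarantee of `Layered-Design`

**Theorem 3.1.** Let $\varepsilon,\delta\in(0,1)$ and $\iota=c_0+\log\frac{dHAB}{\varepsilon\delta}$, where $c_0$ is an absolute constant. Under Assumption 2.1, with probability at least $1-\delta$, `Layered-Design` returns a policy $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\varepsilon$. It uses

- $H+1$ rounds;
- $O(dH^5\iota^5/\varepsilon^2)+\mathrm{poly}(d,H,A,\iota)/\varepsilon$ episodes;
- $O(dH^2\iota^4)$ CSC calls, and $\mathrm{poly}(d,H,A,\iota,1/\varepsilon)$ further time.

**Computation and rewards.** Mhammedi implements the oracle in polynomial time for constant $d$, and our algorithm is then polynomial-time. Rewards are read only in the final regression, so data collection does not depend on them.

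**Optimality.** The following lower bounds use standard constructions. The first follows Huang et al. (2022).

**Proposition 3.2.** Suppose a learner uses at most $N$ episodes and $R$ rounds, and is $\varepsilon$-optimal with probability at least $7/8$ on every MDP satisfying Assumption 2.1 with $B=H$.

1. If $A=d$ and $\varepsilon\le1/2$, then $R\ge H/\lceil\log_d(10N)\rceil-1$. This is $\Omega(H)$ when $d\ge H$ and $N=\mathrm{poly}(d,H)$.
2. If $A=2$ and $\varepsilon\le(H-1)/(32\sqrt d)$, then $N=\Omega(dH^2/\varepsilon^2)$.

## 4 Algorithm, Intuition, and Challenges

### 4.1 Data and Key Variables

All numerical parameters are set in Appendix A.

To *probe* layer $h$, draw a uniform action $b_h$ and a uniform sign $\sigma_h$. Play $b_h$ if $\sigma_h=1$, and action 1 otherwise. For a function $Y$ of the future, $2\sigma_hY$ is then unbiased for the advantage of $b_h$ over action 1.

The algorithm builds a mixture $\mu_k$ of policies that roll in to layer $k$. We also write $\mu_k$ for the law of $x_k$ under it, so $\mu_1$ is the initial distribution.

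For $0\le k<j\le H+1$, *behavior* $(k,j)$ rolls in with $\mu_k$, probes layers $k$ and $j$, and plays action 1 at all other layers after $k$. Layers $0$ and $H+1$ are fictitious and are not probed. The dataset $\mathcal D_{k,j}$ holds $n$ episodes of this behavior, with population and empirical means $\mathbb E_{k,j}$ and $\hat{\mathbb E}_{k,j}$. We omit $j$ when $j=H+1$.

*Process* $(k,\pi)$ rolls in with $\mu_k$, probes layer $k$, and then follows $\pi$. Its mean is $\mathbb E^{k,\pi}$, so $\mathbb E^{0,\pi}=\mathbb E^\pi$.

**`Prepare`$(h)$** computes two normalizations from $\mathcal D_{h,H+1}$.

1. Let $z=\psi(x_h,b_h)$, and let $\mathcal V_h$ be the span of its sampled values. Using approximate $\ell_1$ Lewis weights (Cohen and Peng, 2015), compute in polynomial time a linear bijection $W_h:\mathcal V_h\to\mathbb R^{r_h}$ such that
$$\tfrac12I\preceq\Omega_h:=\hat{\mathbb E}_h\big[(W_hz)(W_hz)^\top/\|W_hz\|\big]\preceq2I.$$
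Put $\eta_h(z)=\Omega_h^{-1}W_hz/\|W_hz\|$ on $\mathcal V_h\setminus\{0\}$, and $\eta_h(z)=0$ elsewhere. Then
$$\|\eta_h\|\le2,\qquad\hat{\mathbb E}_h[\eta_h(z)(W_hz)^\top]=I,\qquad\hat{\mathbb E}_h\|W_hz\|\le2d.\tag{1}$$
The regression weights are $\omega_h=2\sigma_h\eta_h(z)$ and $\omega_h^+=(1,\omega_h)$. We set $\omega_0^+=1$.

2. Let $\Sigma(x)=\frac1A\sum_a\psi(x,a)\psi(x,a)^\top$ and $\Sigma_h=\frac{\gamma^2}{B^2}I+\frac1n\sum_i\Sigma(x_h^i)$. While some term of this sum has $\operatorname{tr}(\Sigma_h^{-1}\Sigma(x_h^i))>L$, delete it and update $\Sigma_h$. This is outlier removal in the manner of Dunagan and Vempala (2004).

A state is *regular* if $\operatorname{tr}(\Sigma_h^{-1}\Sigma(x))\le L$. It is *active* if it is regular and, for every $a$, $\psi(x,a)\in\mathcal V_h$ and $\|W_h\psi(x,a)\|\le L$. On active states define
$$\tilde\psi_h=W_h\psi,\qquad\chi_h=\big(\tilde\psi_h,\ \operatorname{vec}(\Sigma_h^{-1/2}\psi\psi^\top\Sigma_h^{-1/2})\big).$$
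Both are zero on other states. We abbreviate $\chi_h^\pi(x)=\chi_h(x,\pi(x))$, and likewise for $\tilde\psi_h$ and $\psi$.

A matrix $\Gamma_h$, initially $B^{-2}I$, defines the *gate*
$$\mathcal G_h=\{x\text{ active}:\ \max_a\|\psi(x,a)\|_{\Gamma_h^{-1}}\ge\gamma\}.$$
A deterministic Markov policy is *gated* if it plays action 1 outside the gates. The matrices $\Gamma_h$ only increase, so the gates only shrink.

### 4.2 Algorithm Description

> **`Layered-Design`.** For $\ell=1,\dots,H$:
>
> 1. In round $\ell$, collect $\mathcal D_{\ell,j}$ for all $j>\ell$. In round 1, also collect every $\mathcal D_{0,j}$. Run `Prepare`$(\ell)$.
> 2. If $\ell<H$, run `Span`$(k,\ell)$ for $0\le k<\ell$. If $\ell=H$, run `Design`$(h)$ for every $h$. Then run `Certify`. Restart this step, on the same data, after any call to `Cut`.
> 3. If $\ell<H$, let $\mu_{\ell+1}$ be the uniform mixture of all behaviors $(k,j)$ with $k\le\ell$ and all processes $(k,\pi)$ with $\pi$ kept by `Span`$(k,\ell)$.
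>
> Finally, run `Fit`, which uses round $H+1$.

**`Cut`$(\mathcal L,f_0)$** takes a finitely supported signed measure $\mathcal L$ on $\mathcal X_j$ and a function $f_0$ vanishing outside $\mathcal G_j$. Let $e(x)$ be the unit vector along the longest of the vectors $\Gamma_j^{-1/2}\psi(x,a)$. Let $v$ be a unit eigenvector of $\mathcal L(f_0ee^\top)$ whose eigenvalue has the largest magnitude. Add $\xi\xi^\top$ to $\Gamma_j$, where $\xi=\Gamma_j^{1/2}v$. This matrix lifting is due to Weisz et al. and is also used by Mhammedi.

**`Plan`$(k,\ell,w)$** takes reward weights $w=(w_j)_{k<j\le\ell}$ with $\|w\|_\infty\le2d$. For $j=\ell,\dots,k+1$, set
$$Y_j=\sum_{j<i\le\ell}g_i(x_i),\qquad y_j=\hat{\mathbb E}_j[\omega_jY_j].$$
On $\mathcal G_j$, let $\pi(x)$ maximize $w_j^\top\chi_j(x,a)+\tilde\psi_j(x,a)^\top y_j$ over $a$, and let $g_j(x)$ be the maximum. Elsewhere set $\pi(x)=1$ and $g_j(x)=0$.

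Next, for $k\le i<j\le\ell$ and in order of increasing $j$, form the vector of signed measures on $\mathcal X_j$ given by
$$T_{i,j}f=\hat{\mathbb E}_i[\omega_i^+f(x_j)]+\sum_{i<h<j}G_{i,h}\,\hat{\mathbb E}_h[\omega_hf(x_j)],\qquad G_{i,h}=T_{i,h}(\tilde\psi_h^\pi)^\top.\tag{2}$$
If a coordinate $\mathcal L$ of $T_{i,j}$ and a coordinate $f_0$ of $\chi_j^\pi$ satisfy $|\mathcal Lf_0|>C'$, call `Cut`$(\mathcal L,f_0)$. Otherwise let $\hat u_j$ be the first coordinate of $T_{k,j}$ applied to $\chi_j^\pi$. Return $\pi$, $\hat u$ and $\hat v=\sum_jw_j^\top\hat u_j$.

**`Span`$(k,\ell)$** is a barycentric spanner routine (Awerbuch and Kleinberg, 2008; for its use in exploration, see Mhammedi et al., 2023). Start with $Z=I$ in dimension $D=\sum_{k<i\le\ell}r_i$, and repeat:

1. If $|(Z^{-1})_{pp'}|>2$ for some $p,p'$, replace column $p$ by the basis vector $e_{p'}$.
2. Otherwise call `Plan` with each row of $Z^{-1}$, and its negative, as weights on the $\tilde\psi$ coordinates. If a call for row $p$ returns $\hat v>2$, replace column $p$ by the $\tilde\psi$ coordinates of its $\hat u$ and return to step 1.

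Stop when no replacement is possible, and keep the policies of the current columns. The last $2D$ calls are called *final*.

**`Design`$(h)$** runs Frank–Wolfe for an optimal design over policies, an objective used by Qiao and Wang (2022). Start with $U=I$, and repeat:

1. If $\operatorname{tr}U^{-1}>2d$, set $Z=I$.
2. Otherwise call `Plan`$(0,h,w)$, with weight $U^{-1}$ on the quadratic block of $\chi_h$ and zero elsewhere. Let $Z$ be that block of $\hat u_h$. If $\hat v=\operatorname{tr}(U^{-1}Z)\le2d$, stop. This call is *final*.
3. Set $U\leftarrow(1-\alpha)U+\alpha Z$.

The result is a convex combination $U_h=p_0I+\sum_sp_sZ_s$, where $Z_s$ comes from a policy $\pi_s$.

**`Certify`** is the only routine that uses the oracle. Like Mhammedi's test, it weighs residuals by functions of earlier layers. For each final call $(k,\ell,w)$, each $k\le i<h\le\ell$ and each coordinate $\omega$ of $\omega_i^+$, define
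$$\Delta(\tilde\pi)=\hat{\mathbb E}_{i,h}\Big[\omega\,A\,\mathbb 1\{x_h\in\mathcal G_h,\ \tilde\pi(x_h)=b_h\}\big(2\sigma_hY_h-\tilde\psi_h(x_h,b_h)^\top y_h\big)\Big].\tag{3}$$
For each $h$, repeat the following $\iota^2$ times. Add all functionals of layer $h$ with independent random signs, and maximize the sum over $\Pi_{\rm Bench}$ with one oracle call.

If the maximum exceeds $\tau$, take the functional of largest magnitude at the maximizer $\tilde\pi$. Write it as $\Delta(\tilde\pi)=\sum_{j>h}\mathcal L_jg_j$, where $\mathcal L_jf$ is (3) with $Y_h$ and $y_h$ replaced by $f(x_j)$ and $\hat{\mathbb E}_h[\omega_hf(x_j)]$. Call `Cut`$(\mathcal L_j,g_j)$ on the term of largest magnitude.

**`Fit`** records the current gates as $\mathcal G_h^\circ$ and takes three steps.

1. *Collect.* For each $h$, run every design policy $\pi_s$ for $n$ episodes, with empirical mean $\hat{\mathbb E}^s$. Also collect a *main batch* of $M$ independent episodes. In each, with probability $p_0$, roll in with $\mu_h$ and draw $b_h$ uniformly. With probability $p_s$, roll in with $\pi_s$ and set $b_h=\pi_s(x_h)$. Play $b_h$ or action 1 according to a random sign $\sigma_h$, and action 1 afterwards.

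2. *Reconcile.* Let $\mathcal L_s=T_{0,h}-\hat{\mathbb E}^s$, with $T_{0,h}$ taken from the call that produced $\pi_s$. While, for some $h$ and $s$, an entry $f_0$ of the quadratic block of $\mathbb 1_{\mathcal G_h}\chi_h^{\pi_s}$ has $|\mathcal L_sf_0|>1/(16d^2)$, call `Cut`$(\mathcal L_s,f_0)$. Nothing is replanned.

3. *Regress.* For $h=H,\dots,1$, with $z^i=\psi(x_h^i,b_h^i)$ from main batch $h$, set
$$\Lambda_h=\frac{\Gamma_h}{K+1}+\sum_iz^iz^{i\top},\qquad\hat\theta_h=\Lambda_h^{-1}\sum_i2\sigma_h^iz^i\Big(\sum_{j\ge h}r_j^i+\sum_{j>h}\hat g_j(x_j^i)\Big).$$
On $\mathcal G_h^\circ$, let $\hat\pi(x)$ maximize $\psi(x,a)^\top\hat\theta_h-\beta\|\psi(x,a)\|_{\Lambda_h^{-1}}$, and let $\hat g_h(x)\ge0$ be the maximum. Elsewhere set $\hat\pi(x)=1$ and $\hat g_h(x)=0$. Return $\hat\pi$.

### 4.3 Challenge: Planning for Policies That Have Never Been Run

**First key idea: multiplicative coverage.** Additive coverage errors would be amplified at every layer. We instead prove a multiplicative bound in the norm
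$$N_j(f)=\mathbb E_{\mu_j}|f|+\|f\|_\infty/L.$$
Define the property

> $(\mathrm C_j)$: $\ \mathbb E^{k,\pi}f(x_j)\le C\,N_j(f)$ for all $k<j$, all gated $\pi$ and all relevant $f\ge0$.

Planning with constant additive error restores this bound at the next layer with the same $C$. Lewis weights keep the regression weights bounded, so $n$ only has to grow like $L$, which is of order $1/\varepsilon$.

**Second key idea: missing samples become prior information.** The design may count on states outside $\mathcal R_h$. Transitions into them are unconstrained, so they may never appear in the last round. The resulting discrepancy identifies directions in which $\Theta_h$ is thin. Repeated cuts enlarge $\Gamma_h$ in these directions until it replaces the missing samples in $\Lambda_h$.

## 5 Proof Sketch of the Main Theorem

Each cut uses a measure that is small on relevant functions and large on $f_0$. Such a cut doubles $\det\Gamma_j$ while keeping $\Theta_j$ bounded in the $\Gamma_j$ norm, so there are $\widetilde O(d)$ cuts per layer (Appendix C).

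When no cut occurs, (2) is accurate on relevant functions, and the final calls are optimal up to an additive constant (Appendix D). `Span` then gives $(\mathrm C_{\ell+1})$. `Design` and reconciliation give $\mathbb E\|\psi\|_{\Lambda_h^{-1}}=O(\sqrt{d/M})$ under a near-optimal policy (Appendix E).

Finally, the main batches are independent. As in finite-action linear bandits (Auer, 2002), the confidence width $\beta$ therefore needs no factor $\sqrt d$. The loss is $O(H\beta\sqrt{d/M})$ plus smaller terms (Appendix F).

## 6 Conclusion, Limitations, and Future Work

Linear $Q^\pi$-realizability allows the optimal order of adaptivity together with a leading term that is optimal in $d$ and $\varepsilon$, up to logarithms. Our algorithm still uses the CSC oracle, and its $1/\varepsilon$ term is a large polynomial that includes $A$. We assume exact realizability, and we have not determined the optimal power of $H$.

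## Appendix A: Choice of Parameters

Let $q=dHA\iota$. Ignoring integer rounding, set
$$K=d\iota^2,\quad m=5dH^2,\quad C=25dHm,\quad\Xi=10dA,\quad C'=5C\Xi d\sqrt{K+1},$$
$$\tau=\frac1{10dH^2C\Xi},\qquad\alpha=\frac1{50d^4C'^2},\qquad\beta=H\iota^2,$$
$$\zeta=q^{-c_1},\quad L=\frac{q^{c_1}}\varepsilon,\quad n=\frac{q^{c_2}}\varepsilon,\quad M=n+\frac{dH^4\iota^5}{\varepsilon^2},\quad\gamma=\frac\varepsilon{q^{c_3}}.$$

The absolute constants $c_1,c_2,c_3,c_0$ are chosen large, in that order. The symbol $\mathfrak p$ denotes any quantity bounded by $q^c$, for an absolute $c$ that does not depend on these four constants. Thus every term $\mathfrak p\zeta$ below can be made as small as required. The logarithms of $L$, $M$ and $1/\gamma$ are $O(\iota)$, so $c_0$ makes them an arbitrarily small fraction of $\iota^2$.

The algorithm aborts if some layer receives $K$ cuts. We show that this does not happen on the success event.

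## Appendix B: Structural Results and Concentration

**Proof of Lemma 2.2.** Choose policies $\pi^1,\dots,\pi^r$ whose parameters span $S_j$, and put $\alpha_{i,a}(x)=\psi(x,a)^\top\theta_j^{\pi^i}$. For $c:\mathcal X_j\to[0,1]$, let $\pi_c$ follow $\pi$ before layer $j$ and $\pi^i$ after it. At layer $j$ it plays $a$ with probability $c(x)$, and action 1 otherwise. Then
$$Q_k^{\pi_c}-Q_k^{\pi_0}=\mathbb E^\pi[(c\,\alpha_{i,a})(x_j)\mid x_k,a_k].$$
So the claim holds for $c\,\alpha_{i,a}$, and by linearity for all bounded $c$.

Splitting states by the maximizing pair $(i,a)$ gives the claim for $f\cdot\mathbb 1\{\max_{i,a}|\alpha_{i,a}|\ge s\}$, for every $s>0$. Let $s\downarrow0$ and use dominated convergence. The functions $\psi^\top\theta$ with $\theta\in S_k$ form a finite-dimensional space, which is closed under pointwise limits. ∎

Call a state function *simple* if it is computed from the state's features and arbitrary real constants by at most $t=O(Ad^3)$ operations $+,-,\times,\div$ and $u\mapsto\mathbb 1\{u>0\}$. The constant in $t$ is chosen to cover the finitely many forms used below. These are built from gate indicators, the policies of `Plan` and $\Pi_{\rm Bench}$, linear functions of $\psi$ or $\chi$, and bilinear forms in $ee^\top$.

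**Lemma B.1.** With probability at least $1-\delta/4$, every dataset satisfies
$$|\hat{\mathbb E}g-\mathbb Eg|\le\zeta\big(\mathbb E|g|+\|g\|_\infty/L\big)\tag{4}$$
simultaneously for all bounded $g=P\sqrt Q$, where $P$ and $Q\ge0$ are computed by $O(Ht)$ such operations from constants and an episode's features and probe variables.

**Proof.** Goldberg and Jerrum (1995) show that a class with $p$ real parameters, whose membership test takes $s$ arithmetic operations and comparisons, has VC dimension $O(ps)$. One square root can be removed from a comparison by squaring, and there are at most $2^{\mathfrak p}$ programs. Hence the functions $g_\pm/\|g\|_\infty$ have pseudo-dimension $V\le\mathfrak p$.

For a $[0,1]$-valued class, Li, Long and Srinivasan (2001) show that $O\big(a^{-2}\nu^{-1}(V\log\frac1\nu+\log\frac1{\delta'})\big)$ samples give $|\hat{\mathbb E}g-\mathbb Eg|\le a(\hat{\mathbb E}g+\mathbb Eg+\nu)$ uniformly, with probability $1-\delta'$. Take $a=\zeta/4$ and $\nu=1/L$, and add the bounds for $g_+$ and $g_-$.

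Each dataset is i.i.d. given the earlier rounds. There are at most $\mathfrak p$ datasets, by the deterministic iteration bound in Lemma E.2. A union bound finishes the proof. ∎

We work on this event from now on. Uniformity lets us apply (4) to data-dependent functions.

Each $\mu_j$ has at most $(H+1)^2+dH^2\le m$ components. Therefore
$$\mathbb E_{k,h}|f(x_j)|\le m\,\mathbb E_{\mu_j}|f|\qquad\text{for }k\le j.\tag{5}$$

**Lemma B.2.** $N_h(\max_a\|\chi_h(\cdot,a)\|)\le\Xi$ and $\mu_h(\text{inactive})\le\mathfrak p/L$.

**Proof.** Since $\Sigma_h$ decreases during deletion, a sample survives exactly when it is regular. So $\hat{\mathbb E}_h[\mathbb 1_{\rm regular}\operatorname{tr}(\Sigma_h^{-1}\Sigma(x_h))]\le d$, and (4) bounds the population mean by $2d+1$. Likewise, (1) and (4) give $\mathbb E_h\|\tilde\psi_h(x_h,b_h)\|\le4d+1$. Maximizing over actions costs a factor $A$, and $\|\chi_h\|\le(1+A)L$. This proves the first claim.

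Each deletion lowers $\log\det\Sigma_h$ by at least $L/n$. The total decrease is at most $d\log(1+4B^2/\gamma^2)\le K$, so at most a fraction $K/L$ of the samples is irregular. By (1), at most a fraction $2d/L$ has $\|W_hz\|>L$, and none has $z\notin\mathcal V_h$. Apply (4) to these indicators, and take a union bound over actions. ∎

For $\theta\in\mathbb R^d$ at layer $i$, define $\tilde\theta$ by $\tilde\theta^\top W_iz=\theta^\top z$ for $z\in\mathcal V_i$. For a function $Y$ of later states, write $|Y|_i=\mathbb E_i|Y|+\|Y\|_\infty/L$.

**Lemma B.3.** Suppose $\mathbb E_i[2\sigma_iY\mid x_i=x,b_i=b]=\psi(x,b)^\top\theta$ for all $x,b$. Then
$$\|\tilde\theta\|\le8|Y|_i,\qquad\|\mathbb E_i[\omega_iY]-\tilde\theta\|\le\mathfrak p\zeta|Y|_i.$$
If $Y$ is a sum of at most $H$ simple functions, the second bound also holds for $\hat{\mathbb E}_i[\omega_iY]$.

**Proof.** By (1), $\tilde\theta=\hat{\mathbb E}_i[\eta_i(z)z^\top\theta]$, whereas $\mathbb E_i[\omega_iY]=\mathbb E_i[\eta_i(z)z^\top\theta]$. Jensen's inequality gives $\mathbb E_i|z^\top\theta|+\|z^\top\theta\|_\infty/L\le2|Y|_i$. Apply (4) to $|z^\top\theta|$, to the coordinates of $\eta_i(z)z^\top\theta$, and to the coordinates of $\omega_iY$. ∎

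Let $f$ be relevant on $\mathcal X_j$, and let $\theta_i$ be its parameters from Lemma 2.2 for the policy that always plays action 1. For gated $\pi$, the performance difference identity gives
$$\mathbb E^{k,\pi}f(x_j)=\mathbb E_kf(x_j)+\sum_{k<i<j}\mathbb E^{k,\pi}[\tilde\psi_i^\pi(x_i)]^\top\tilde\theta_i.\tag{6}$$

## Appendix C: Guarantee of `Cut`

A call `Cut`$(\mathcal L,f_0)$ at layer $j$ is *justified* if:

- $\mathcal L$ has total variation at most $\mathfrak pL$, $N_j(f_0)\le\mathfrak p$, and $|\mathcal Lf_0|\ge1/\mathfrak p$;
- there is $\kappa$ such that $|\mathcal Lf|\le\kappa N_j(f)$ for all simple relevant $f$, while $|\mathcal Lf_0|\ge d\sqrt{K+1}\,\kappa N_j(f_0)$.

**Lemma C.1.** As long as all cuts are justified, each layer $j$ receives fewer than $K$ cuts, and $\|\theta\|_{\Gamma_j}^2\le K+1$ for all $\theta\in\Theta_j$.

**Proof.** We show that $\|\theta\|_{\Gamma_j}^2\le1+s$ after $s\le K$ cuts. This holds for $s=0$.

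The matrix $\mathcal L(f_0ee^\top)$ has trace $\mathcal Lf_0$, so the chosen eigenvalue satisfies $|\lambda|\ge|\mathcal Lf_0|/d$. Moreover,
$$\lambda\,\xi=\mathcal L\big(f_0\,(v^\top e)\,\Gamma_j^{1/2}e\big).\tag{7}$$
The vector $\Gamma_j^{1/2}e(x)$ is a multiple of some $\psi(x,a)$. Hence $f=f_0(v^\top e)(e^\top\Gamma_j^{1/2}\theta)$ is simple and relevant, and $|f|\le|f_0|\,\|\theta\|_{\Gamma_j}$. By (7),
$$|\xi^\top\theta|\le\frac{d\,\kappa N_j(f_0)\sqrt{K+1}}{|\mathcal Lf_0|}\le1.$$
This completes the induction.

On the gate, $\|\Gamma_j^{1/2}e\|\le2/\gamma$. Since $\|f_0\|_\infty\le\mathfrak pL$, (7) also gives $\|\xi\|\le\mathfrak pL^2/\gamma$. Each cut doubles $\det\Gamma_j$, so
$$2^s\le(1+\mathfrak pL^4B^2/\gamma^2)^d.$$
Thus $s=O(d\iota)$, which is less than $K$. ∎

## Appendix D: Guarantees of `Plan` and `Certify`

In this appendix we assume $(\mathrm C_j)$ for every layer $j$ whose round has taken place. Lemma E.1 closes the induction.

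For any functions $g_{i+1},\dots,g_\ell$, with $Y_h=\sum_{j>h}g_j(x_j)$, summing (2) gives
$$\sum_{j>i}T_{i,j}g_j=\hat{\mathbb E}_i[\omega_i^+Y_i]+\sum_{i<h<\ell}G_{i,h}\hat{\mathbb E}_h[\omega_hY_h].\tag{8}$$

**Lemma D.1.** Let $\pi$ be the policy of a call to `Plan`. Suppose the entries of $G_{i,h}$ have magnitude at most $C'$ for $i<h<j$. Then every simple relevant $f$ on $\mathcal X_j$ satisfies
$$\|T_{i,j}f-\mathbb E^{i,\pi}[\omega_i^+f(x_j)]\|\le\mathfrak p\zeta N_j(f).$$

**Proof.** Let $\theta_h$ be the parameters from Lemma 2.2 for $f$ and $\pi$. In this proof set $g_j=f$ and $g_h=(\tilde\psi_h^\pi)^\top\tilde\theta_h$ for $i<h<j$. Thus $g_h$ is the advantage of $\pi$ over action 1 for the terminal reward $f$.

By telescoping, the mean of $Y_h$ given $(x_h,a_h)$, with action 1 played afterwards, is $\mathbb E^\pi[f(x_j)\mid x_h,a_h]$. In particular, $\mathbb E_i[\omega_i^+Y_i]=\mathbb E^{i,\pi}[\omega_i^+f(x_j)]$. Since $T_{i,h}g_h=G_{i,h}\tilde\theta_h$, identity (8) becomes
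$$T_{i,j}f=\hat{\mathbb E}_i[\omega_i^+Y_i]+\sum_{i<h<j}G_{i,h}\big(\hat{\mathbb E}_h[\omega_hY_h]-\tilde\theta_h\big).$$

For $i\le h<h'<j$, the quantity $\mathbb E_h|g_{h'}|$ is at most a sum of two terms $\mathbb E^{h,\pi'}|f|$. In both, $\pi'$ plays action 1 for some steps and then follows $\pi$, so it is gated. Hence $(\mathrm C_j)$ and $\|g_{h'}\|_\infty\le2\|f\|_\infty$ give $|Y_h|_h\le\mathfrak pN_j(f)$. Apply (4) to the first term of the display and Lemma B.3 to the others. ∎

Now let $g_j$ be the functions computed by `Plan`. Substituting $g_j=w_j^\top\chi_j^\pi+(\tilde\psi_j^\pi)^\top y_j$ in (8) gives
$$\hat{\mathbb E}_i[\omega_i^+Y_i]=\sum_{j>i}T_{i,j}(w_j^\top\chi_j^\pi)\qquad(i\ge k).$$
Together with Lemma B.2, this shows that any call that returns satisfies
$$\hat v=\hat{\mathbb E}_kY_k,\qquad\|y_j\|\le\mathfrak p,\qquad N_j(g_j)\le\mathfrak p.\tag{9}$$

**Lemma D.2.** All cuts made by `Plan`, `Certify` and `Fit` are justified.

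**Proof.** In each case, the first condition follows from the definitions, Lemma B.2 and (9). We check the second.

*`Plan`.* The earlier layers have passed their checks, so Lemma D.1 applies. The coordinates of $\omega_i^+$ have magnitude at most 4, so $(\mathrm C_j)$ gives $\kappa=5C$. Also $N_j(f_0)\le\Xi$ and $|\mathcal Lf_0|>C'=5C\Xi d\sqrt{K+1}$.

*`Certify`.* Let $f$ be simple and relevant, and let $\theta$ be its layer-$h$ parameter when action 1 is played afterwards. By Lemma B.3 and (5), $\|\tilde\theta\|\le8mN_j(f)$, and $\hat{\mathbb E}_h[\omega_hf]$ is within $\mathfrak p\zeta N_j(f)$ of $\tilde\theta$. By (4), (5) and Lemma B.2, $\hat{\mathbb E}_{i,h}\|\tilde\psi_h(x_h,b_h)\|\le\mathfrak p$. So replacing $\hat{\mathbb E}_h[\omega_hf]$ by $\tilde\theta$ changes $\mathcal L_jf$ by at most $\mathfrak p\zeta N_j(f)$.

After this replacement, the summand has population mean zero, and (4) bounds its empirical mean by $\mathfrak p\zeta N_j(f)$. Thus $\kappa=\mathfrak p\zeta$. There are at most $\mathfrak p$ functionals, so $|\mathcal L_jg_j|\ge\tau/\mathfrak p$. This suffices for large $c_1$.

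*`Fit`.* By Lemma D.1, (4) and $(\mathrm C_h)$, both $T_{0,h}f$ and $\hat{\mathbb E}^sf$ are within $\mathfrak p\zeta N_h(f)$ of $\mathbb E^{\pi_s}f$. These bounds concern policies gated by $\mathcal G^\circ$, so later cuts do not affect them. Again $\kappa=\mathfrak p\zeta$, while $|\mathcal L_sf_0|>1/(16d^2)$. ∎

Suppose some functional in `Certify` has $|\Delta(\tilde\pi)|>\tau$. With probability at least $1/4$, its random sign is favorable and the other terms have a nonnegative sum at $\tilde\pi$. So it is missed with probability at most $(3/4)^{\iota^2}$. With probability at least $1-\delta/4$ no miss ever occurs, and we work on this event too.

A *comparator* is a policy that is greedy on $\mathcal G_h\cap\mathcal R_h$ and plays action 1 elsewhere, at each layer $h$.

**Lemma D.3.** If `Certify` makes no cut, then every final call and every comparator $\bar\pi$ satisfy
$$\mathbb E^{k,\bar\pi}\sum_jw_j^\top\chi_j^{\bar\pi}(x_j)\le\hat v+1.$$

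**Proof.** Let $a_h(x,b)=\mathbb E_h[2\sigma_hY_h\mid x_h=x,b_h=b]$, which need not be linear. Define
$$\rho_h(x)=a_h(x,\bar\pi(x))-\tilde\psi_h^{\bar\pi}(x)^\top y_h.$$
This function vanishes where $\bar\pi$ plays action 1, so it is relevant.

The performance difference identity gives $\mathbb E^{k,\bar\pi}Y_k=\mathbb E_kY_k+\sum_h\mathbb E^{k,\bar\pi}a_h(x_h,\bar\pi(x_h))$. Since $g_h\ge w_h^\top\chi_h^{\bar\pi}+(\tilde\psi_h^{\bar\pi})^\top y_h$, we obtain
$$\mathbb E^{k,\bar\pi}\sum_hw_h^\top\chi_h^{\bar\pi}\le\mathbb E_kY_k+\sum_h\mathbb E^{k,\bar\pi}\rho_h.\tag{10}$$

Let $\tilde\pi$ use the greedy rule of $\bar\pi$ on all of $\mathcal R_h$, and action 1 elsewhere. This policy is simple. On any finite sample it agrees with a member of $\Pi_{\rm Bench}$: take vectors $\theta_i$ spanning $S_h$ and a small enough $\gamma'$. Hence $|\Delta(\tilde\pi)|\le\tau$ for every functional.

The summand in (3) has population mean $\mathbb E_i[\omega\rho_h]$. By (5) and (9), its mean absolute value is at most $\mathfrak p$ and its magnitude is at most $\mathfrak pL$. So (4) gives $|\mathbb E_i[\omega\rho_h]|\le2\tau$, and also $|\rho_h|_i\le\mathfrak p$. By Lemma B.3, the parameters $\tilde\theta_i$ of $\rho_h$ in (6) have entries of magnitude at most $3\tau$.

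The function $\|\tilde\psi_i^{\bar\pi}\|$ is relevant, so $(\mathrm C_i)$ gives $\|\mathbb E^{k,\bar\pi}\tilde\psi_i^{\bar\pi}\|\le C\Xi$. Then (6) yields
$$|\mathbb E^{k,\bar\pi}\rho_h|\le2\tau+3\tau\sqrt d\,HC\Xi\le\frac1{2H}.$$
Finally, $|\mathbb E_kY_k-\hat v|\le\mathfrak p\zeta\le1/2$ by (4), (5) and (9). Substitute both bounds in (10). ∎

## Appendix E: Guarantees of `Span` and `Design`

**Lemma E.1.** `Span` makes at most $\mathfrak p$ calls, and $(\mathrm C_j)$ holds for every $j\le H$.

**Proof.** Each replacement more than doubles $|\det Z|$, and all columns have norm at most $\sqrt D\,C'$. So there are at most $D\log_2(\sqrt D\,C')$ replacements.

Property $(\mathrm C_1)$ is immediate, and each $(\mathrm C_j)$ remains true when the gates shrink. Assume the property up to layer $\ell$, and consider the completed step 2 of iteration $\ell$.

Fix $k\le\ell$ and a relevant $f\ge0$ on $\mathcal X_{\ell+1}$, and write $N=N_{\ell+1}(f)$. The case $k=\ell$ is (5), so let $k<\ell$. By Lemma 2.2 and backward induction, some comparator $\bar\pi$ maximizes $\mathbb E^{k,\pi}f$ over gated policies. Indeed, the advantages at each layer $i$ are linear and vanish outside $\mathcal R_i$.

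Stack the vectors in (6), so that $\mathbb E^{k,\pi}f=\mathbb E_kf+u(\pi)^\top\tilde\theta$. Lemma B.3 and (5) give $\|\tilde\theta_i\|\le8mN$. We claim that every column $z$ of $Z$ satisfies $|z^\top\tilde\theta|\le8mN$.

This is clear for basis vectors. Suppose instead that $z$ comes from a policy $\pi$. Each function $(\tilde\psi_i^\pi)^\top\tilde\theta_i$ is simple, is relevant because $\theta_i\in S_i$, and has $N_i$ norm at most $8m\Xi N$. Lemma D.1 gives
$$|z^\top\tilde\theta|\le|\mathbb E^{k,\pi}f-\mathbb E_kf|+\mathfrak p\zeta N\le(m+1)N.$$
The last step uses that both processes are components of $\mu_{\ell+1}$. This proves the claim.

Lemma D.3, applied to the $2D$ final calls, gives $\|Z^{-1}u(\bar\pi)\|_\infty\le3$. Therefore $\mathbb E^{k,\bar\pi}f\le mN+24DmN\le CN$. ∎

**Lemma E.2.** `Design` always stops within $\mathfrak p$ iterations. Let $\Sigma_h^\star=\Sigma_h^{1/2}U_h\Sigma_h^{1/2}$. Then $\Sigma_h\preceq2d\,\Sigma_h^\star$, and every comparator $\bar\pi$ for the gates $\mathcal G^\circ$ satisfies
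$$\mathbb E^{\bar\pi}\|\psi^{\bar\pi}(x_h)\|^2_{(\Sigma_h^\star)^{-1}}\le2d+1.$$

**Proof.** We maintain $U\succ0$ and $\operatorname{tr}U^{-1}\le4d$. At an update, $E=U^{-1/2}ZU^{-1/2}-I$ has $\operatorname{tr}E>d$ and $\|E\|_F\le5d^2C'$. Thus the new matrix is at least $U/2$. This preserves the invariant after a call to `Plan`, where $\operatorname{tr}U^{-1}\le2d$. When $Z=I$, convexity of $U\mapsto\operatorname{tr}U^{-1}$ preserves it.

Each update raises $\log\det U$ by at least $\alpha\operatorname{tr}E-\alpha^2\|E\|_F^2\ge\alpha d/2$. Since $\log\det U\le d\log(dC')$, the iteration bound follows.

At termination $\operatorname{tr}U_h^{-1}\le2d$, which gives the matrix inequality. The last claim is Lemma D.3 for the final call. ∎

**Lemma E.3.** After reconciliation, $\Sigma_h^\star\preceq6\Lambda_h/M$.

**Proof.** Fix a design policy $\pi_s$, and write $F=\psi^{\pi_s}(\psi^{\pi_s})^\top$. If $F(x)\ne0$ and $x$ lies outside the final gate, then $x$ is active, so $F(x)\preceq\gamma^2\Gamma_h$. The measure $T_{0,h}$ has total variation at most $\mathfrak p$. Splitting $F$ by the final gate and using the stopping rule gives
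$$\Sigma_h^{1/2}Z_s\Sigma_h^{1/2}=T_{0,h}F\preceq\hat{\mathbb E}^sF+\frac{\Sigma_h}{16d}+\mathfrak p\gamma^2\Gamma_h.$$

On regular states, $\psi\psi^\top\preceq AL\,\Sigma_h$. Applying (4) to quadratic forms therefore gives
$$\hat{\mathbb E}^sF\preceq2\mathbb E^{\pi_s}F+\zeta A\Sigma_h,\qquad\Sigma_h\preceq2\mathbb E_{\mu_h}[\mathbb 1_{\rm regular}\Sigma(x)]+\zeta A\Sigma_h+\gamma^2\Gamma_h.$$
Let $P$ be the population mean of $\mathbb 1_{\rm regular}\,zz^\top$ in main batch $h$. In the same way, $P\preceq\frac2M\sum_iz^iz^{i\top}+2\zeta A\Sigma_h$.

Averaging with the weights $p_0$ and $p_s$, we obtain
$$\Sigma_h^\star\preceq\frac4M\sum_iz^iz^{i\top}+\Big(\frac1{16d}+5\zeta A\Big)\Sigma_h+\mathfrak p\gamma^2\Gamma_h.$$
By Lemma E.2, the middle term is at most $\Sigma_h^\star/4$. By the choice of $c_3$, the last term is at most $\Gamma_h/((K+1)M)$. Rearranging proves the lemma. ∎

## Appendix F: Proof of Theorem 3.1

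Condition on everything except the $H$ main batches. In this appendix, "gated" refers to $\mathcal G^\circ$.

**A witness policy.** Following Zheng (2026), we realize the regression targets as values of a randomized Markov policy $\pi^\circ$. We modify the construction so that the confidence bound may fail on a small set of states.

Proceed backward from $h=H$. Suppose $\pi^\circ$ is defined after layer $h$, with
$$g_j^\circ(x):=V_j^{\pi^\circ}(x)-Q_j^{\pi^\circ}(x,1)\in[0,H].$$
Define *ideal* versions of $\hat\theta_h$, $\hat\pi$ and $\hat g_h$ by using $g_j^\circ$ in place of $\hat g_j$ in the targets. Let $\theta_h=\theta_h^{\pi^\circ}$, which depends only on the later layers of $\pi^\circ$. Call $x$ *good* if the ideal estimate satisfies
$$|\psi(x,a)^\top(\hat\theta_h-\theta_h)|\le\beta\|\psi(x,a)\|_{\Lambda_h^{-1}}\quad\text{for all }a,$$
and *bad* otherwise.

At a good state, $0\le\hat g_h(x)\le\psi(x,\hat\pi(x))^\top\theta_h$. So we can let $\pi^\circ$ mix $\hat\pi(x)$ with action 1 to make $g_h^\circ(x)=\hat g_h(x)$. At a bad state, $\pi^\circ$ plays action 1. The ideal quantities at layer $h$ depend only on batches $h,\dots,H$.

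**Bad states are rare.** Let $Y=\sum_{j\ge h}r_j+\sum_{j>h}g_j^\circ(x_j)$ be the ideal target. By telescoping, its mean given $(x_h,a_h)$ is $Q_h^{\pi^\circ}(x_h,a_h)$.

The increments of $Y$ lie in $[0,H+1]$, and the expected remaining sum is always at most $H$. Applying Markov's inequality at successive crossing times gives $\mathbb P(Y>(3H+1)p\mid x_h,a_h)\le2^{-p}$ for every integer $p\ge0$.

Condition also on the later batches and on the pairs $(x_h^i,b_h^i)$. The noises $\epsilon_i=2\sigma_h^iY^i-z^{i\top}\theta_h$ are then independent, centered and subexponential with scale $O(H)$. For a fixed vector $\psi$,
$$\psi^\top(\hat\theta_h-\theta_h)=\sum_i(\psi^\top\Lambda_h^{-1}z^i)\,\epsilon_i-\frac{\psi^\top\Lambda_h^{-1}\Gamma_h\theta_h}{K+1}.$$
The coefficient vector of the sum has Euclidean norm at most $\|\psi\|_{\Lambda_h^{-1}}$. By Lemma C.1, the last term has magnitude at most $\|\psi\|_{\Lambda_h^{-1}}$. Bernstein's inequality shows that each fixed state is bad with probability at most $\delta'=2Ae^{-c\iota^2}$, for an absolute $c>0$.

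The states in earlier batches are independent of the bad set at layer $h$. By a union bound and Markov's inequality, both of the following hold except with probability $(H^2M+HL)\delta'\le\delta/4$:

- no target is evaluated at a bad state;
- $\mu_h(\text{bad})\le1/L$ for every $h$.

By the first statement and backward induction, the actual estimates equal the ideal ones. By the second and $(\mathrm C_h)$, every gated $\pi$, even one that depends on the data, satisfies
$$\mathbb P^\pi(x_h\in\mathcal R_h,\ x_h\text{ bad})\le2C/L.\tag{11}$$

**Suboptimality of gated policies.** Let $\pi'$ follow $\pi^\star$ on the gates and play action 1 elsewhere. Then
$$J(\pi^\star)-J(\pi')=\sum_h\mathbb E^{\pi'}\Big[\mathbb 1\{x_h\notin\mathcal G_h^\circ\}\max_a\psi(x_h,a)^\top\theta_h^{\pi^\star}\Big].$$
On active states, the integrand is at most $\gamma\sqrt{K+1}$ by Lemma C.1. On inactive states, it is at most $H\,\mathbb 1\{x_h\in\mathcal R_h\}$. By $(\mathrm C_h)$ and Lemma B.2, the sum is at most $\mathfrak p\gamma+\mathfrak p/L\le\varepsilon/4$.

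By Assumption 2.1 and backward induction, the best gated policy can be taken to be a comparator $\bar\pi$. Hence $J(\pi^\star)-J(\bar\pi)\le\varepsilon/4$.

**Suboptimality of $\hat\pi$.** The performance difference identity gives
$$J(\bar\pi)-J(\pi^\circ)=\sum_h\mathbb E^{\bar\pi}\big[(\psi^{\bar\pi})^\top\theta_h-g_h^\circ\big],\qquad J(\pi^\circ)-J(\hat\pi)=\sum_h\mathbb E^{\hat\pi}\big[g_h^\circ-(\psi^{\hat\pi})^\top\theta_h\big].$$
On good states, the two integrands are at most $2\beta\|\psi^{\bar\pi}\|_{\Lambda_h^{-1}}$ and $0$, respectively. On bad states, both are at most $H\,\mathbb 1_{\mathcal R_h}$.

Lemmas E.2 and E.3 give $\mathbb E^{\bar\pi}\|\psi^{\bar\pi}\|_{\Lambda_h^{-1}}\le\sqrt{6(2d+1)/M}\le4\sqrt{d/M}$. With (11),
$$J(\bar\pi)-J(\hat\pi)\le8H\beta\sqrt{\frac dM}+\frac{4H^2C}L\le\frac{8\varepsilon}{\sqrt\iota}+\frac\varepsilon4\le\frac\varepsilon2.$$
Thus $\hat\pi$ is $\varepsilon$-optimal. The three failure events have total probability at most $3\delta/4$.

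**Resources.** There are $H+1$ rounds and at most $HM+\mathfrak pn$ episodes. Step 2 is started at most $H+HK$ times, and each start uses at most $H\iota^2$ oracle calls. The total is $O(dH^2\iota^4)$. All other loops have polynomial length and perform linear algebra on the samples. ∎

## Appendix G: Proof of Proposition 3.2

**Rounds.** Each layer has a live state with features $\phi(x,a)=e_a$ and a dead state with zero features. Episodes start live. One secret action per layer keeps the agent alive, and the secret action at the last live state pays 1. All other rewards are zero. Assumption 2.1 holds with $\|\theta_h^\pi\|\le1$.

Draw the secret sequence uniformly. Count one run of the output policy as an extra round. It plays the whole sequence with probability at least $7/16$.

Let $F$ be the length of the longest correct prefix played so far. Before each round, reveal the first $F+1$ secret actions. They determine all past observations, and the remaining actions are still uniform. So a given episode raises $F$ by more than $s$ with probability at most $d^{-s}$.

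For $s=\lceil\log_d(10N)\rceil$, the probability that any of the $N+1$ episodes does so is at most $1/5<7/16$. Hence $H\le(R+1)s$.

**Episodes.** Let $\Delta=8\varepsilon/(H-1)\le1/(4\sqrt d)$ and $s\in\{\pm1\}^{d-1}$. The initial state is uniform over $x^1,\dots,x^{d-1}$. Action $a\in\{\pm1\}$ at $x^i$ has feature $(e_d+ae_i)/\sqrt2$. With probability $\frac12+as_i\Delta$, it leads to a chain with feature $e_d$ that pays $\frac12$ per step. Otherwise it leads to a chain with zero features and zero rewards.

Assumption 2.1 holds with $B=H$, and a wrong action costs $8\varepsilon$. The learner's expected fraction of wrong actions is therefore at most $\frac18+\frac18$.

Flipping one $s_i$ changes the law of the data by at most $16\Delta^2N/(d-1)$ in KL divergence. By Assouad's lemma and Pinsker's inequality, an error fraction of at most $1/4$ requires this quantity to be at least $1/2$. Thus $N\ge(d-1)(H-1)^2/(2048\varepsilon^2)$. ∎
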